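# Heuristic Learnability of Juntas on Slightly Unpredictable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much randomness must the examples contain for a typical junta to be learnable? Nanashima (COLT 2021) introduced heuristic PAC (heurPAC) learning, where a learner may fail on an $\eta$ fraction of the targets but must run in time polynomial in $\eta^{-1}$. He proved that $\Omega(\log n)$-juntas are heurPAC learnable on the uniform distribution. Other example distributions and smaller juntas were left open.

First, we prove that $(\log n)^{\Omega(1)}$-juntas are heurPAC learnable on *every* distribution in which each bit, given the preceding bits, takes each value with probability at least $n^{-O(1/\log\log n)}$. The distribution is unknown and need not be efficiently sampleable. For example, it may be an arbitrary distribution whose bits are flipped at this tiny rate. Second, we give a polynomial-time learner with an error bound that holds on all distributions. It implies that, on every distribution of min-entropy $\Omega(n)$, all but a $2^{-\Omega(k)}$ fraction of $k$-juntas are learnable to error $2^{-\Omega(k)}$ for $k\ge(\log n)^{\Omega(1)}$. The main idea is to let the learner rehearse on targets that it generates itself. Each failed rehearsal improves a next-bit predictor, and the predictor eventually supplies a substitute for the Fourier basis that is independent of the real target.

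**Keywords:** heuristic PAC learning, juntas, average-case learnability, Santha–Vazirani sources.

## 1. Introduction

Does the average-case learnability of juntas depend on the uniform distribution? A $k$-junta is a function of $n$ bits that depends on at most $k$ of them. Learning such a function is the standard model of learning with irrelevant features (Blum and Langley, 1997). In the worst case, known algorithms take time $n^{\Omega(k)}$ even on uniform examples (Mossel et al., 2004; Valiant, 2015). On arbitrary distributions, logarithmic juntas are not learnable in polynomial time under subexponential LWE assumptions (Vardi, 2026).

Nanashima (2021) proposed heurPAC learning as an average-case alternative and proved two kinds of results. One relates the hardness of heurPAC learning to one-way functions; this line was developed further by Hirahara and Nanashima (2023). The other is the unconditional learnability theorem that we strengthen here (Nanashima, 2021, Theorem 3): for $k=\Omega(\log n)$, $k$-juntas are heurPAC learnable on the uniform distribution.

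Its proof uses uniformity in an essential way. On uniform examples, a nonzero Fourier coefficient involves only relevant coordinates. Once the coordinates are dependent, every irrelevant coordinate may be correlated with the label, even more strongly than the relevant ones. Nanashima lists heurPAC learning of juntas on other example distributions as an open problem, and notes that his result does not cover $k=o(\log n)$.

### 1.1. This Work: Slightly Unpredictable Examples

We keep the learning model unchanged. A *random $k$-junta* is a function $f(x)=g(x_S)$, where $S$ is a uniformly random $k$-subset of $[n]=\{1,\dots,n\}$ and $g:\{0,1\}^S\to\{-1,1\}$ is a uniformly random truth table. We write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$.

**Definition 1 (HeurPAC learning of juntas; Nanashima, 2021)** *A learner heurPAC learns $k(n)$-juntas on $D$ if the following holds. Given $n,k$, parameters $\epsilon,\delta,\eta\in(0,1]$, and independent examples $(x,f(x))$ with $x\sim D$, it halts in time $\mathsf{poly}(n,2^k,\epsilon^{-1},\delta^{-1},\eta^{-1})$. For all but an $\eta$ fraction of the pairs $(S,g)$, it outputs $h$ with $\mathrm{err}(h)\le\epsilon$ with probability at least $1-\delta$.*

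The term $2^k$ is the length of the truth table. The distribution $D$ is fixed before the target is drawn. We replace uniformity by the following classical condition.

**Definition 2 (SV source; Santha and Vazirani, 1986)** *For $\rho\in(0,1/2]$, a distribution $D$ on $\{0,1\}^n$ is a $\rho$-SV source if, for all $j\in[n]$ and $y\in\{0,1\}^{j-1}$,*
$$\rho\le\Pr_{x\sim D}[x_j=1\mid x_{<j}=y]\le1-\rho .$$

The following are all $\rho$-SV sources:

- product distributions with biases in $[\rho,1-\rho]$;
- an arbitrary distribution followed by independent bit flips of rate $\rho$;
- distributions in which flipping one bit changes the probability of a string by a factor of at most $1/\rho-1$. For constant $\rho$, this covers Markov random fields of bounded width, with no condition on degree or mixing.

### 1.2. Comparison with Related Work

The average-case learners for decision trees (Jackson and Servedio, 2005) and DNFs (Sellie, 2009), like Nanashima's learner, use uniform examples.

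Another line of work allows a worst-case target and makes the *distribution* random. Kalai et al. (2009) and Brutzkus et al. (2020) treat product distributions with randomly perturbed biases. Chandrasekaran and Klivans (2025) learn $O(\log n)$-juntas on Markov random fields of degree $O(\log n)$ with randomly perturbed external fields. These guarantees are incomparable with ours, in which the target is random and the distribution is worst-case with no graphical structure. Awasthi et al. (2013) consider worst-case smooth distributions, but use local membership queries. We know of no published polynomial-time learner for random logarithmic juntas on general SV sources, even for constant $\rho<1/2$.

Technically, the closest work is that of Heidari and Khardon (2025). They build a Fourier basis for a Bayesian network from products of normalized residuals of its conditional probabilities. Our features are unnormalized versions of those products. The conditional probabilities of a general SV source cannot be learned from polynomially many examples, and our main contribution is a way to do without them. We credit the other ingredients in Section 4.

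## 2. Our Results

Our main theorem extends Nanashima's theorem in both the example distribution and the size of the junta.

**Theorem 3** *Let $k(n)\ge(\log n)^c$ for a constant $c>0$, and let $\rho(n)\ge n^{-O(1/\log\log n)}$. Then a single learner heurPAC learns $k(n)$-juntas on every $\rho(n)$-SV source.*

The uniform distribution is the case $\rho=1/2$. At the other end of the range, the assumption is very weak. When $k=\Theta(\log n)$, noise of rate $n^{-1/\log\log n}$ leaves all relevant bits untouched with probability $1-o(1)$. The relevant bits may therefore follow almost any law, including one of almost no entropy.

Theorem 3 follows from a quantitative statement that holds for all $k$. From now on, $\xi$ denotes a failure probability over the target, the examples and the learner's coins together, and
$$N=\frac{n2^k}{\epsilon\xi}.$$

**Theorem 4** *For every constant $w\in\mathbb N$, there is a learner with the following property. Given $n,k,\epsilon,\xi$ and $\rho\in[1/n,1/2]$, it runs in time $N^{O(1)}\rho^{-O(\log\log N)}$. On every $\rho$-SV source, it learns a random $k$-junta to error $\epsilon$ with probability at least*
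$$1-\xi-2^{\,k-\binom{\lfloor k/2\rfloor}{w}}.$$

Our second result makes no assumption on $D$. Its error depends on how well the relevant bits can be guessed while $x$ is read from left to right.

**Definition 5 (Predictability)** *A strategy on $A\subseteq[n]$ is a family $\sigma$ of functions $\sigma_j:\{0,1\}^{j-1}\to\{0,1\}$ for $j\in A$. A string $x$ follows $\sigma$ if $x_j=\sigma_j(x_{<j})$ for all $j\in A$. Let $\mathrm{pred}_D(A)$ be the maximum of $\Pr_{x\sim D}[x\text{ follows }\sigma]$ over all strategies on $A$.*

**Theorem 6** *For every constant $w\in\mathbb N$, there is a learner that runs in time $N^{O(1)}$ and has the following property. On every distribution $D$, for a random $k$-junta, with probability at least $1-\xi$ it outputs $h$ with*
$$\mathrm{err}(h)\le\epsilon+(k+1)^{O((\log N)^{1/w})}\cdot\mathrm{pred}_D(S).$$

In particular, any positive entropy rate suffices, even when most coordinates are determined by the others.

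**Corollary 7** *Let $c,\beta>0$ be constants and $k\ge(\log n)^c$. There is a $\mathsf{poly}(n,2^k)$-time learner that, on every $D$ with $\max_xD(x)\le2^{-\beta n}$, learns a random $k$-junta to error $2^{-\Omega(k)}$ with probability $1-2^{-\Omega(k)}$.*

Corollary 7 is not a heurPAC guarantee, because $\epsilon$ and $\eta$ cannot be made arbitrarily small. Removing this limitation, or allowing a negligible $\rho$ in Theorem 3, would solve an open problem in worst-case learning.

**Proposition 8** *Let $\rho(n)=0$ or $\rho(n)=n^{-\omega(1)}$. Let $D$ be the product distribution whose first $\lfloor n/2\rfloor$ bits are uniform and whose other bits equal $1$ with probability $\rho(n)$. Suppose that $\lceil\log n\rceil$-juntas are heurPAC learnable on $D$. Then all $\lfloor\log\log n\rfloor$-juntas are learnable in polynomial time on the uniform distribution, for any inverse-polynomial $\epsilon$ and $\delta$.*

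## 3. Discussion and Future Directions

Our results show that heuristic learning of juntas needs neither independent coordinates nor a model of their dependencies. A small amount of unpredictability is enough.

We do not obtain heurPAC learning on all distributions, and Proposition 8 is an obstacle to doing so. The range between negligible $\rho$ and $\rho=n^{-O(1/\log\log n)}$ remains open; in particular, we do not know whether Theorem 3 holds for $\rho=1/n$. Our hypotheses are not juntas, and we have not optimized the polynomials in the running time.

The rehearsal step uses only the fact that the learner can sample targets and evaluate them. It may therefore help with random decision trees and DNFs, which also appear among Nanashima's open questions.

## 4. Overview of Techniques

The learner first builds a short list of sets of coordinates that contains many subsets of $S$. It then turns the list into a hypothesis. In this section we ignore estimation errors.

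### 4.1. Finding a Short List by Rehearsal

Let $p_j(x_{<j})\in[0,1]$ be a prediction of $x_j$, and consider the features
$$\psi_\alpha(x)=\prod_{j\in\alpha}\bigl(x_j-p_j(x_{<j})\bigr).$$
As in the greedy feature construction of Kalai et al. (2009), we grow sets $\alpha$ one coordinate at a time and keep those whose features correlate with the label. We need the subsets of $S$ to be kept, and we need the list to stay short.

The first requirement holds for *any* predictor $p$ that is independent of $g$. The sign of $\psi_\alpha$ is a parity of $x_\alpha$, so for $\alpha\subseteq S$ there is no cancellation among inputs with the same value of $x_S$. The correlation is then a sum of nonnegative weights with independent random signs, and it is unlikely to be small.

The second requirement would follow from Bessel's inequality if $p$ gave the true conditional probabilities. Conversely, a list that grows too long exhibits a test on which $p$ is biased. A gradient step on that test lowers the squared loss of $p$, which can happen only polynomially often. This is the potential argument used for regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018).

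The two requirements conflict: repairing $p$ with the real labels makes it depend on $g$. We resolve the conflict by rehearsal. The learner draws its own random juntas, labels examples with them, and repairs $p$ whenever the list overflows. Only a small fraction of the rehearsals can overflow. As in online-to-batch conversion (cf. Littlestone, 1989), the predictor from a random rehearsal is therefore unlikely to overflow on a fresh target. The real target is such a fresh target.

### 4.2. From a Short List to a Hypothesis

Each coordinate of $\alpha$ costs a factor $\rho$ in correlation. For small $\rho$, we can afford only sets of size $r=O(\log\log N)$, so $S$ itself need not be listed.

However, an $r$-subset of $S$ divides the sample into blocks whose labels are independent. Given polylogarithmically many large blocks, we can test whether a coordinate often separates examples that have the same value of $x_S$. Every relevant coordinate passes the test. Among the coordinates that pass, we choose a few that explain the labels by greedy set cover (cf. Almuallim and Dietterich, 1994). We then remove the large subcubes they define and repeat. The state of this process has a short description, so a union bound handles its dependence on $g$, as in adaptive data analysis (Dwork et al., 2015).

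The values of $x_S$ that remain shatter no listed $r$-subset of $S$. On an SV source, they therefore have VC dimension less than $r$, and we fit their labels by polynomial interpolation (cf. Smolensky, 1997). On a general distribution, we bound their probability by a weighted, sequential version of the counting arguments of Pajor (1985) and Anstee et al. (2002).

## Organization of Appendices

Appendix A fixes notation and states three standard facts. Appendix B proves Theorems 3 and 4, including the two lemmas sketched in Section 4. Appendix C proves Theorem 6, Corollary 7 and Proposition 8.

## Appendix A. Preliminaries

Logarithms are in base 2. We assume $n\ge2$ and $1\le k\le n$. Fix the constant $w$, on which hidden constants may depend, and set
$$L=\lceil\log N\rceil+L_0,\qquad r=\lceil42\log L\rceil,$$
where $L_0$ is a sufficiently large constant. Each of $k$, $\log n$, $\log\epsilon^{-1}$ and $\log\xi^{-1}$ is at most $L$.

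A *cell* is an element of $\{0,1\}^S$. A set $Z$ of cells *shatters* $\alpha\subseteq S$ if $\{a_\alpha:a\in Z\}=\{0,1\}^\alpha$.

A *predictor* $p$ is a tuple of functions $p_j:\{0,1\}^{j-1}\to[0,1]$ for $j\in[n]$. It defines
$$\psi_j(x)=x_j-p_j(x_{<j}),\qquad\psi_\alpha=\prod_{j\in\alpha}\psi_j,\qquad\psi_\emptyset=1 .$$
We have $|\psi_\alpha|\le1$ and
$$\psi_\alpha(x)=|\psi_\alpha(x)|\,\chi_\alpha(x),\qquad\text{where }\chi_\alpha(x)=\prod_{j\in\alpha}(2x_j-1).\tag{1}$$
The *contrary strategy* on $\alpha$ chooses $1$ when $p_j(x_{<j})\le1/2$ and $0$ otherwise. If $x$ follows it, then $|\psi_\alpha(x)|\ge2^{-|\alpha|}$.

Let $\mathcal T$ be the set of $\{0,1\}$-valued conjunctions of at most $w$ literals, so $|\mathcal T|\le(2n+1)^w$. For a predictor $p$ and a target $f$, define
$$\mathrm{score}(\alpha)=\max_{t\in\mathcal T}\bigl|\mathrm E_{x\sim D}[f(x)\,t(x)\,\psi_\alpha(x)]\bigr| .$$

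**Fact 1 (Hoeffding, 1963)** *Let $X$ be a sum of independent random variables whose ranges are intervals of lengths $d_i$. For $u>0$, each of $\Pr[X-\mathrm EX\ge u]$ and $\Pr[X-\mathrm EX\le-u]$ is at most $\exp(-2u^2/\sum_id_i^2)$. The same bound holds for a sum of values sampled without replacement.*

**Fact 2 (Harris, 1960)** *If $G$ and $G'$ are nondecreasing functions of the same independent random bits, then $\mathrm E[GG']\ge\mathrm E[G]\,\mathrm E[G']$.*

**Fact 3 (cf. Smolensky, 1997)** *Every function $Z\to\mathbb F_2$ is a sum of monomials $\prod_{j\in\alpha}x_j$ over sets $\alpha$ shattered by $Z$.*

**Proof** Start from any multilinear representation. If a pattern $z\in\{0,1\}^\alpha$ does not occur in $Z$, then $\prod_{j\in\alpha}(x_j+z_j+1)$ vanishes on $Z$. This expresses the monomial of $\alpha$ through monomials of lower degree. Induction on the degree finishes the proof. ■

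## Appendix B. Heuristic PAC Learning on SV Sources

We first state the two main lemmas. Both hold for every distribution $D$. They are proved in Appendices B.1 and B.2.

**Lemma 9 (Short list)** *Let $\lambda\in(0,1]$ and $K_0=\lceil2|\mathcal T|/\lambda^2\rceil+2$. From examples of a random $k$-junta $f$, in time $\mathsf{poly}(N,\lambda^{-1})$, one can compute a predictor $p$ and a family $\mathcal A$ of at most $K_0$ subsets of $[n]$ such that:*

1. *$p$ is independent of $(S,g)$;*
2. *with probability at least $1-\xi/3$, the family $\mathcal A$ contains every set all of whose nonempty subsets have score at least $3\lambda$.*

**Lemma 10 (Completion)** *Let $K\le2^{L^2}$. There is a $\mathsf{poly}(N,K)$-time algorithm that takes $K$, a fresh sample, and a list $\mathcal L$ of at most $K$ subsets of $[n]$, and outputs a hypothesis $h$. For every $S$, with probability at least $1-\xi/3$ over $g$ and the sample, the following holds for all such lists simultaneously. There is a set $Z$ of cells such that:*

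1. *$Z$ shatters no $\alpha\in\mathcal L$ with $\alpha\subseteq S$ and $|\alpha|=r$;*
2. *$\Pr_{x\sim D}[h(x)\ne f(x)\text{ and }x_S\notin Z]\le\epsilon/2$;*
3. *if $\mathcal L$ contains every set shattered by $Z$, then $\mathrm{err}(h)\le\epsilon/2$.*

We also need a condition under which a subset of $S$ has a large score. For $\alpha\subseteq S$ and a cell $a$, let
$$W_\alpha(a)=\mathrm E_{x\sim D}\bigl[\,|\psi_\alpha(x)|\cdot\mathbf 1[x_S=a]\,\bigr].$$
A *rule* on $I\subseteq S$ assigns to each $i\in I$ a default bit, as a function of the bits at the earlier positions of $I$. For $B\subseteq I$, let $b^B\in\{0,1\}^I$ be the unique string that departs from the rule exactly at the positions in $B$.

**Lemma 11** *Fix $D$, $p$, $S$, sets $\alpha,I\subseteq S$, and a rule on $I$. Suppose that for every $w$-subset $B\subseteq I$, some cell $a^B$ extending $b^B$ has $W_\alpha(a^B)\ge3\lambda$. Then*
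$$\Pr_g[\mathrm{score}(\alpha)<3\lambda]\le2^{-\binom{|I|}{w}}.$$

**Proof** Let $t_B\in\mathcal T$ be the conjunction stating that $x_i=b^B_i$ for all $i\in B$. By (1),
$$X_B:=\mathrm E[f\,t_B\,\psi_\alpha]=\sum_ag(a)\,t_B(a)\,\chi_\alpha(a)\,W_\alpha(a).$$
Order the $w$-subsets lexicographically: $B\prec B'$ if the least element $i$ of $B\triangle B'$ lies in $B$. In that case $b^B$ and $b^{B'}$ agree before $i$ and differ at $i$, so $t_B(a^{B'})=0$.

The cells $a^B$ are distinct. Fix $g$ on all other cells, and reveal the values $g(a^B)$ in increasing order. Just before $g(a^B)$ is revealed, we have $X_B=u\pm W_\alpha(a^B)$, where $u$ is already determined and the sign is uniform. At least one sign gives $|X_B|\ge3\lambda$. Hence each event $|X_B|<3\lambda$ has conditional probability at most $1/2$, and the bound follows. ■

We now derive the theorems from these lemmas.

**Proof (Theorem 4)** Apply Lemma 9 with $\lambda=\rho^{r+w}4^{-k}/3$. Let $\mathcal L$ consist of all unions of two members of $\mathcal A$, and apply Lemma 10 with $K=K_0^2$. Since $\rho\ge1/n$, we have $\log K=O(L\log L)$, which is at most $L^2$. The running time is $\mathsf{poly}(N,\lambda^{-1})=N^{O(1)}\rho^{-O(\log\log N)}$.

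Condition on $p$ and $S$. By Lemma 9(1), $g$ is still uniform. Let $d=\min\{r,\lceil k/2\rceil\}$. Fix $\alpha\subseteq S$ with $|\alpha|\le d$, and put $I=S\setminus\alpha$.

Define a distribution $D'$ by generating $x$ from left to right. At positions in $\alpha$, follow the contrary strategy. At all other positions, use the conditional probabilities of $D$. The SV condition gives, for every $x$,
$$D(x)\,|\psi_\alpha(x)|\ge(\rho/2)^{|\alpha|}D'(x).\tag{2}$$

Under $D'$, a bit in $I$ takes each value with probability at least $\rho$ given all earlier bits. By averaging, the same holds given only the earlier bits in $I$. Let the rule choose the more likely value under the latter conditioning. For every $w$-subset $B\subseteq I$,
$$\Pr_{D'}[x_I=b^B]\ge\rho^w2^{-|I|}.$$
Thus some cell $a^B$ extending $b^B$ has $D'$-probability at least $\rho^w2^{-k}$. By (2), $W_\alpha(a^B)\ge\rho^{r+w}4^{-k}=3\lambda$.

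We have $|I|\ge\lfloor k/2\rfloor$. By Lemma 11 and a union bound, all subsets of $S$ of size at most $d$ have score at least $3\lambda$, except with probability $2^{k-\binom{\lfloor k/2\rfloor}{w}}$.

Suppose this holds, together with the conclusions of Lemmas 9 and 10. Then $\mathcal A$ contains all subsets of $S$ of size at most $d$. For either value of $d$, it follows that $\mathcal L$ contains all subsets of $S$ of size at most $r$. By Lemma 10(1), every set shattered by $Z$ has size less than $r$, and so belongs to $\mathcal L$. Lemma 10(3) gives $\mathrm{err}(h)\le\epsilon$. ■

**Proof (Theorem 3)** Take $w=\lceil1/c\rceil+2$. Then $\binom{\lfloor k/2\rfloor}{w}=\Omega(k^2\log n)$. For all sufficiently large $n$, we therefore have $2^{k-\binom{\lfloor k/2\rfloor}{w}}\le n^{-k}/2$, and also $\rho\ge1/n$.

If $n$ is not this large, or if $\eta\delta\le n^{-k}$, search exhaustively for a $k$-junta consistent with $O(\epsilon^{-1}(2^k+k\log n+\log\delta^{-1}))$ examples. This learns every target by Occam's razor (Blumer et al., 1987). The factor $n^k$ in the running time is bounded by a constant or by $(\eta\delta)^{-1}$.

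Otherwise, apply Theorem 4 with $\xi=\eta\delta/2$. The total failure probability is at most $\eta\delta$. By Markov's inequality, at most an $\eta$ fraction of the targets have failure probability above $\delta$. Finally, $N\ge n$ and $u/\log u$ is increasing for $u\ge3$, so
$$\log\rho^{-1}\cdot\log\log N=O\Bigl(\frac{\log n}{\log\log n}\cdot\log\log N\Bigr)=O(\log N).$$
The running time is therefore $N^{O(1)}$. ■

### B.1. A Proof of Lemma 9

Call a family of subsets of $[n]$ *prefix-closed* if deleting the largest element of a nonempty member always gives a member. We begin with an approximate Bessel inequality.

**Lemma 12** *Let $\mathcal A$ be prefix-closed. Suppose that*
$$|\mathrm E[\psi_j\psi_\alpha\psi_{\alpha'}]|\le\lambda^2/2\quad\text{for all }j\in[n]\text{ and all }\alpha,\alpha'\in\mathcal A\text{ contained in }[j-1].\tag{3}$$
*Then for every $\phi:\{0,1\}^n\to[-1,1]$, at most $2/\lambda^2$ members $\alpha\in\mathcal A$ satisfy $|\mathrm E[\phi\psi_\alpha]|\ge\lambda$.*

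**Proof** We claim that for every $\mathcal B\subseteq\mathcal A$ and every signed sum $G=\sum_{\alpha\in\mathcal B}\pm\psi_\alpha$,
$$\mathrm E[G^2]\le|\mathcal B|+\lambda^2|\mathcal B|^2/2.\tag{4}$$
We use induction on $j$, for families $\mathcal B$ of subsets of $[j]$. The case $j=0$ is immediate.

For $j\ge1$, let $\mathcal B_0=\{\alpha\in\mathcal B:j\notin\alpha\}$ and $\mathcal B_1=\{\alpha\setminus\{j\}:j\in\alpha\in\mathcal B\}$. Both are subfamilies of $\mathcal A$ consisting of subsets of $[j-1]$. Write $G=G_0+\psi_jG_1$, where $G_b$ is a signed sum over $\mathcal B_b$. By $|\psi_j|\le1$ and (3),
$$\mathrm E[G^2]\le\mathrm E[G_0^2]+\mathrm E[G_1^2]+\lambda^2|\mathcal B_0||\mathcal B_1|.$$
Since $|\mathcal B|=|\mathcal B_0|+|\mathcal B_1|$, the induction hypothesis gives (4).

Now let $\mathcal B$ be the family in the statement, and give $\psi_\alpha$ the sign of $\mathrm E[\phi\psi_\alpha]$. Then $\lambda^2|\mathcal B|^2\le(\mathrm E[\phi G])^2\le\mathrm E[G^2]$. Together with (4), this yields $|\mathcal B|\le2/\lambda^2$. ■

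The algorithm has three parts. Every expectation in them is estimated from fresh examples. Put $\kappa=\lambda^2/4$, $U=2n/\kappa^2$ and $M=\lceil12U/\xi\rceil$.

**Algorithm 1: Search$(p,f)$**

1. Set $\mathcal A=\{\emptyset\}$, and let $\max\emptyset=0$.
2. Process each $\alpha\in\mathcal A$ once. For each $j>\max\alpha$, estimate $\mathrm{score}(\alpha\cup\{j\})$ within $\pm\lambda$. Insert $\alpha\cup\{j\}$ into $\mathcal A$ if the estimate is at least $2\lambda$.
3. If $|\mathcal A|$ reaches $K_0$, stop at once and report an *overflow*. In either case, return $\mathcal A$.

**Algorithm 2: Repair$(p,\mathcal A)$**

1. Estimate every expectation in (3) within $\pm\kappa/2$.
2. Take the triple $(j,\alpha,\alpha')$ whose estimate is largest in absolute value. Let $v=\pm\psi_\alpha\psi_{\alpha'}$, with the sign of that estimate.
3. Replace $p_j$ by $p_j+\kappa v$, clipped to $[0,1]$ and rounded to the nearest multiple of $1/\lceil4/\kappa^2\rceil$. Leave the other functions $p_i$ unchanged.

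**Algorithm 3: Rehearse**

1. Start with $p^{(1)}_j\equiv0$ for all $j$.
2. For $i=1,\dots,M$, draw a fresh random $k$-junta $f^{(i)}$ and run **Search**$(p^{(i)},f^{(i)})$. Obtain its examples by relabelling the oracle's examples with $f^{(i)}$. If it overflows, obtain $p^{(i+1)}$ by **Repair**. Otherwise set $p^{(i+1)}=p^{(i)}$.
3. Choose $i\in[M]$ uniformly. Output $p=p^{(i)}$ and the family returned by **Search**$(p,f)$ on the real labels.

**Proof (Lemma 9)** The total number of estimates is $\mathsf{poly}(N,\lambda^{-1})$. By Fact 1, we can fix one polynomial sample size for all estimates so that they are all accurate except with probability $\xi/12$.

The function $v$ in **Repair** depends only on $x_{<j}$, so the result is again a predictor. To evaluate a predictor at $x$, replay its repairs in order on that same $x$, keeping the $n$ current values. Each repair takes $O(n)$ arithmetic operations on rounded values. Hence the whole algorithm runs in time $\mathsf{poly}(N,\lambda^{-1})$. The real labels are not used in choosing $p$, which proves item 1.

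Suppose that all estimates are accurate. The family built by **Search** is prefix-closed, and each nonempty member has score at least $\lambda$. At an overflow there are more than $2|\mathcal T|/\lambda^2$ nonempty members. So for some $t\in\mathcal T$, more than $2/\lambda^2$ of them satisfy $|\mathrm E[ft\psi_\alpha]|\ge\lambda$. By Lemma 12, some expectation in (3) exceeds $2\kappa$ in absolute value. Thus **Repair** finds $j$ and $v$ with $\mathrm E[\psi_jv]\ge\kappa$, and
$$\mathrm E[(\psi_j-\kappa v)^2]\le\mathrm E[\psi_j^2]-\kappa^2 .$$
Clipping does not increase the squared error, and rounding increases it by at most $\kappa^2/2$. Each repair therefore lowers $\sum_j\mathrm E[\psi_j^2]\in[0,n]$ by at least $\kappa^2/2$. It follows that at most $U$ rehearsals overflow.

Allowing for inaccurate estimates, the expected number of overflows in step 2 is at most $U+M\xi/12$. For each $i$, the pairs $(p^{(i)},f)$ and $(p^{(i)},f^{(i)})$ have the same distribution. Hence the search in step 3 overflows with probability at most $U/M+\xi/12\le\xi/6$.

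If that search is accurate and does not overflow, then by induction on size it inserts every set whose nonempty initial segments all have score at least $3\lambda$. This proves item 2. ■

### B.2. A Proof of Lemma 10

Put $\zeta=\epsilon/(4K2^r)$. The hypothesis will consist of a list of at most $K2^{k+2}/\zeta$ labelled subcubes and a polynomial over $\mathbb F_2$ with at most $K$ monomials. There are at most $2^H$ such hypotheses, where $H=O(nK2^k/\zeta)$.

Let $\ell$ be the least integer with $\ell\ge L$ and $2^\ell\ge8(H+2^k+L+3)/\epsilon^2$. We draw $m=2^\ell=\mathsf{poly}(N,K)$ examples $(x^i,y^i)$. Since $\log K\le L^2$, we have $\ell\le L^3$, and therefore
$$\ell^{14}\le2^r.\tag{5}$$
Set $s=2\ell^2$ and $\gamma=1/(3072\,\ell s)$, and write $\mathrm{clip}(u)=\max\{-1,\min\{1,u\}\}$.

**Algorithm 4: Peel$(\alpha)$.** Start with $Y=[m]$, and repeat the following at most $12\ell^2$ times.

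1. For $z\in\{0,1\}^\alpha$, define the *block* $Y_z=\{i\in Y:x^i_\alpha=z\}$. Call it *open* if $|Y_z|\ge\zeta m$. Let $\nu$ be the number of open blocks. Stop if $\nu<\ell^{14}$.
2. For each $j\in[n]$, each open block, and $b\in\{0,1\}$, let $u_{z,j,b}$ be the sum of $y^i$ over those $i\in Y_z$ with $x^i_j=b$. Compute
$$Q_{z,j}=\sum_{\theta\in\{1,2,4,\dots,m^2\}}\mathrm{clip}\Bigl(\frac{u_{z,j,0}}\theta\Bigr)\,\mathrm{clip}\Bigl(\frac{u_{z,j,1}}\theta\Bigr),\qquad Q_j=\sum_{z\text{ open}}Q_{z,j}.$$
Let $J=\{j:Q_j\le\gamma\nu\}$.
3. Use at most $s$ steps of greedy set cover to find $T\subseteq J$ such that $x^i_T\ne x^{i'}_T$ for all $i,i'\in[m]$ with $y^i\ne y^{i'}$. Stop if this fails.
4. Split each open block into parts according to $x_T$. Delete from $Y$ every part of size at least $\zeta m/2^{k+2}$. For each deleted part, store the subcube given by its value of $x_T$, together with its label.

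By step 3, a stored subcube labels every sample point in it correctly. The deleted parts are disjoint, so one run stores at most $2^{k+2}/\zeta$ subcubes. These two facts hold for every $\alpha$.

We now analyze the runs with $\alpha\subseteq S$. Fix $S$ and the inputs $x^1,\dots,x^m$; the truth table $g$ is still uniform. For an open block, let $c_z\in[1,m^2]$ be the number of ordered pairs $(i,i')\in Y_z^2$ with $x^i_S=x^{i'}_S$, including those with $i=i'$. Call these pairs *collisions*. Let $\mathrm{cut}_z(j)$ be the fraction of them that differ at coordinate $j$.

**Claim 1** *For fixed $Y$, an open block $Y_z$, and $j\in[n]$,*
$$\mathrm E_g[Q_{z,j}]\ge\frac{\mathrm{cut}_z(j)}{128\ell}-\frac1m .$$
*If $j\in S$, then $\mathrm E_g[Q_{z,j}]=0$.*

**Proof** Let $n_{a,b}$ count the indices $i\in Y_z$ with $x^i_S=a$ and $x^i_j=b$. Then $u_b:=u_{z,j,b}=\sum_an_{a,b}\,g(a)$. Each $\mathrm{clip}(u_b/\theta)$ is an odd, nondecreasing function of $g$, and so has mean zero. By Fact 2, every term of $Q_{z,j}$ has nonnegative mean. If $j\in S$, then $u_0$ and $u_1$ involve disjoint sets of cells, so every term has mean zero.

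For the lower bound, keep only the term with $4\sqrt{\ell c_z}\le\theta<8\sqrt{\ell c_z}$. It exists because $8\sqrt\ell\,m\le m^2$. We have
$$\frac{\mathrm E[u_0u_1]}{\theta^2}=\frac{\sum_an_{a,0}n_{a,1}}{\theta^2}=\frac{c_z\,\mathrm{cut}_z(j)}{2\theta^2}\ge\frac{\mathrm{cut}_z(j)}{128\ell}.$$
Since $\sum_an_{a,b}^2\le c_z$, Fact 1 gives $\Pr[|u_b|>\theta]\le2e^{-8\ell}\le2m^{-8}$. Clipping thus changes the mean by at most $4m^{-8}(m^2+1)\le1/m$. ■

**Claim 2** *With probability at least $1-\xi/6$ over $g$, for every $r$-subset $\alpha\subseteq S$, **Peel**$(\alpha)$ ends with fewer than $\ell^{14}$ open blocks.*

**Proof** Given $T$, the deletions in step 4 do not depend on the labels. So $Y$ is determined by $\alpha$ and the sequence of sets $T$ chosen so far. Consider all choices of an $r$-subset $\alpha\subseteq S$, a sequence of at most $12\ell^2$ subsets of $[n]$ of size at most $s$, and a coordinate $j$. Since $k\le\ell$ and $\log n\le\ell$, there are $2^{O(\ell^5)}$ choices.

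Fix a choice whose set $Y$ has $\nu\ge\ell^{14}$ open blocks. Let $\bar Q_j=\mathrm E_g[Q_j]$, with $Y$ held fixed. Because $\alpha\subseteq S$, different blocks involve disjoint sets of cells. The terms $Q_{z,j}$ are therefore independent, and each lies in $[-3\ell,3\ell]$. By Fact 1,
$$\Pr_g\bigl[|Q_j-\bar Q_j|>\gamma\nu\bigr]\le2\exp\Bigl(-\frac{\gamma^2\nu}{18\ell^2}\Bigr)=2^{-\Omega(\ell^6)}.$$
By a union bound, $|Q_j-\bar Q_j|\le\gamma\nu$ holds for all these choices, except with probability $2^{-\ell-3}\le\xi/6$. Assume that it does. In particular, it holds for the sets $Y$ that the algorithm actually reaches.

Consider a round with $\nu\ge\ell^{14}$. By Claim 1, $S\subseteq J$. The coordinates in $S$ separate all pairs with different labels, so each greedy step separates at least a $1/k$ fraction of the remaining pairs. Since $m^2e^{-s/k}<1$, step 3 succeeds.

Every $j\in J$ has $\bar Q_j\le2\gamma\nu$. By Claim 1 and $1/m\le\gamma$,
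$$\sum_{z\text{ open}}\mathrm{cut}_z(j)\le384\,\ell\gamma\nu=\frac{\nu}{8s}.$$
Sum over $j\in T$ and apply Markov's inequality. In at least $\nu/2$ open blocks, $T$ separates at most $c_z/4$ collisions.

Take such a block. A collision that survives step 4 is either separated by $T$ or lies within an undeleted part. The number of ordered pairs within undeleted parts is at most
$$|Y_z|\cdot\frac{\zeta m}{2^{k+2}}\le\frac{|Y_z|^2}{2^{k+2}}\le\frac{c_z}4,$$
where the last step is Cauchy–Schwarz over the $2^k$ cells. Hence step 4 at least halves $c_z$.

Let $\Phi=\sum_{z\text{ open}}(1+\log c_z)$, so that $\nu\le\Phi\le3\ell\nu$. No $c_z$ ever increases, and no block reopens. The round thus lowers $\Phi$ by at least $\nu/2\ge\Phi/(6\ell)$. Initially $\Phi\le3\ell2^k<e^{2\ell}$. So either the procedure stops in step 1, or after $12\ell^2$ rounds we have $\Phi<1$ and no block is open. ■

**Proof (Lemma 10)** Run **Peel**$(\alpha)$ separately for every $\alpha\in\mathcal L$ of size $r$. Let $O_\alpha$ be the set of patterns whose blocks are open at the end of that run. Divide the sample points into three kinds:

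- a point is *covered* if it lies in a stored subcube;
- it is *dropped* if it is not covered and $x^i_\alpha\notin O_\alpha$ for one of these sets $\alpha$;
- otherwise it is *remaining*.

An uncovered point is never deleted, so a dropped point lies in a block that is not open at the end of some run. Hence at most $K2^r\zeta m=\epsilon m/4$ points are dropped.

By Gaussian elimination, look for a polynomial $q$ over $\mathbb F_2$, with monomials indexed by members of $\mathcal L$, such that $(-1)^{q(x^i)}=y^i$ on all remaining points. If there is none, set $q=0$. Let $h(x)$ be the label of the first stored subcube containing $x$, or $(-1)^{q(x)}$ if there is no such subcube. All of this takes time $\mathsf{poly}(N,K)$.

Define
$$Z=\{a\in\{0,1\}^S:\ a_\alpha\in O_\alpha\text{ for every }\alpha\in\mathcal L\text{ with }\alpha\subseteq S\text{ and }|\alpha|=r\}.$$
By Claim 2 and (5), $|O_\alpha|<2^r$ for each such $\alpha$. This gives item 1.

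The hypothesis is correct on covered points, and every remaining point has its cell in $Z$. So every sample error with cell outside $Z$ is at a dropped point. If $\mathcal L$ contains all sets shattered by $Z$, then the linear system is solvable by Fact 3, and every sample error is at a dropped point.

It remains to pass from the sample to $D$. For fixed $f$, consider the events "$h'(x)\ne f(x)$ and $x_S\notin Z'$", over all possible hypotheses $h'$ and all sets $Z'$ of cells. There are at most $2^{H+2^k}$ of them. By Fact 1, the probability that some event has true probability more than $\epsilon/4$ above its sample frequency is at most
$$2^{H+2^k}e^{-m\epsilon^2/8}\le\xi/6 .$$
Taking $Z'=Z$ gives item 2, and taking $Z'=\emptyset$ gives item 3. Neither this failure event nor that of Claim 2 depends on $\mathcal L$. ■

## Appendix C. Learning on Arbitrary Distributions

For a set $Z$ of cells and $A\subseteq S$, define
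$$\mathrm{val}_Z(A)=\min_\sigma\Pr_{x\sim D}[x\text{ follows }\sigma\text{ and }x_S\in Z],$$
where $\sigma$ ranges over the strategies on $A$. This value cannot decrease when $A$ shrinks or $Z$ grows. If it is positive, the constant strategies show that $Z$ shatters $A$. We omit the subscript when $Z$ consists of all cells.

**Lemma 13** *For every $D$, $S$ and $Z$,*
$$\Pr_{x\sim D}[x_S\in Z]\le\sum_{A\subseteq S}\min\{\mathrm{val}_Z(A),\ \mathrm{pred}_D(S)\}.$$

**Proof** We define $V(y,A)$ for $y\in\{0,1\}^{j-1}$ and $A\subseteq S\cap\{j,\dots,n\}$ by backward induction on $j$. For a complete string, let $V(x,\emptyset)=D(x)\mathbf 1[x_S\in Z]$. For $j\le n$, write $V_b=V(yb,A\setminus\{j\})$ and set
$$V(y,A)=\begin{cases}V_0+V_1&\text{if }j\notin S,\\ \max\{V_0,V_1\}&\text{if }j\in S\setminus A,\\ \min\{V_0,V_1\}&\text{if }j\in A.\end{cases}$$
The maximum and minimum of two numbers add up to their sum. Induction therefore gives
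$$\sum_AV(y,A)=\Pr[x\text{ begins with }y\text{ and }x_S\in Z].$$

It remains to bound $V$ at the empty prefix. Fix a strategy $\sigma$ on $A$. Replace each maximum by a sum, and each minimum by the branch that $\sigma$ chooses. This cannot decrease the value, and the new recursion computes $\Pr[x\text{ follows }\sigma\text{ and }x_S\in Z]$. So the value is at most $\mathrm{val}_Z(A)$.

Alternatively, replace each minimum by a maximum and drop the indicator of $Z$. This also cannot decrease the value, and the new recursion computes $\mathrm{pred}_D(S)$. ■

**Proof (Theorem 6)** Let $u=O(L^{1/w})$ be the least integer with $\binom uw\ge2L+2$. Set
$$R=r+u,\qquad\tau=\epsilon2^{-k-1},\qquad\lambda=\tau4^{-k}/3 .$$
Apply Lemma 9, and then Lemma 10 with $\mathcal L=\mathcal A$ and $K=K_0$. Here $\log K=O(L)$, which is at most $L^2$, and the running time is $N^{O(1)}$.

Call $\alpha\subseteq S$ *steerable* if some $u$-subset $I\subseteq S\setminus\alpha$ satisfies $\mathrm{val}(\alpha\cup I)\ge\tau$. This property depends only on $D$ and $S$, and it passes to subsets.

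Condition on $p$ and $S$, and let $\alpha$ be steerable with witness $I$. For any $b\in\{0,1\}^I$, consider the strategy that is contrary on $\alpha$ and plays $b$ on $I$. It is followed with probability at least $\tau$. So some cell $a$ extending $b$ has
$$W_\alpha(a)\ge\tau2^{-|\alpha|}2^{-k}\ge3\lambda .$$
Lemma 11 thus applies with any rule on $I$. Except with probability $2^{k-2L-2}\le\xi/3$, every steerable set has score at least $3\lambda$. Consequently, with probability at least $1-\xi$, the list $\mathcal L$ contains every steerable set and the conclusions of Lemma 10 hold.

Suppose for contradiction that the set $Z$ of Lemma 10 satisfies
$$\Pr[x_S\in Z]>\epsilon/2+(k+1)^R\,\mathrm{pred}_D(S).$$
At most $(k+1)^R$ subsets of $S$ have size less than $R$. By Lemma 13, some $A\subseteq S$ with $|A|\ge R$ has $\mathrm{val}_Z(A)\ge\tau$. Any $r$-subset of $A$ is then steerable, so it belongs to $\mathcal L$. It is also shattered by $Z$, which contradicts Lemma 10(1).

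Lemma 10(2) now gives $\mathrm{err}(h)\le\epsilon+(k+1)^R\,\mathrm{pred}_D(S)$, where $R=O((\log N)^{1/w})$. ■

### C.1. Proof of Corollary 7

We may assume that $c,\beta\le1$. Apply Theorem 6 with $\epsilon=\xi=2^{-k}$ and $w=\lceil2/c\rceil$. Then $\log N=O(k^{1/c})$, so the factor multiplying $\mathrm{pred}_D(S)$ is $(k+1)^{O(\sqrt k)}=2^{o(k)}$. By Markov's inequality, it suffices to show that $\mathrm E_S[\mathrm{pred}_D(S)]\le2^{-\Omega(k)}$.

Let $q_j(x)$ be the conditional probability under $D$ of the bit $x_j$ given $x_{<j}$. Set it to $1/2$ after prefixes of probability zero. Let $J(x)$ be the set of positions at which $x_j$ is not the more likely value, with ties broken towards $0$. Then $q_j(x)\le1/2$ for $j\in J(x)$, and $J(x)$ determines $x$.

Choose $\beta'\in(0,1/2)$ with binary entropy $\beta/2$. At most $2^{\beta n/2}$ subsets of $[n]$ have size at most $\beta'n$, so
$$\Pr_x[|J(x)|\le\beta'n]\le2^{-\beta n/2}.$$

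For any strategy $\sigma$ on $S$, the products $\prod_{j\notin S}q_j(x)$ sum to $1$ over the strings $x$ that follow $\sigma$. Hence the strings that follow $\sigma$ and have $|J(x)\cap S|\ge\beta'k/2$ have total probability at most $2^{-\beta'k/2}$. This gives
$$\mathrm{pred}_D(S)\le2^{-\beta'k/2}+\Pr_x[|J(x)\cap S|<\beta'k/2].$$
For fixed $x$ with $|J(x)|>\beta'n$, Fact 1 bounds the probability of the last event over $S$ by $e^{-\beta'^2k/2}$. Therefore
$$\mathrm E_S[\mathrm{pred}_D(S)]\le2^{-\beta'k/2}+e^{-\beta'^2k/2}+2^{-\beta n/2}=2^{-\Omega(k)}.\qquad\blacksquare$$

### C.2. Proof of Proposition 8

First let $\rho=0$. Let $f_0$ be any function of $n'$ bits that depends only on a set $S_0$ of $d=\lfloor\log\log n'\rfloor$ coordinates, where $n'$ is sufficiently large. Put $n=2n'$ and $k=\lceil\log n\rceil$. Apply one random permutation of the coordinates to all uniform examples of $f_0$, and append $n'$ zeros to each. Give the resulting examples to the heurPAC learner.

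For the analysis, extend the permuted target to a pair $(S,g)$. Form $S$ by adding $k-d$ random coordinates of the second half to the image of $S_0$. The permuted target fixes $g$ on the $2^d$ cells that vanish on the second half; choose the other entries uniformly. The simulated examples are exactly examples of this $k$-junta on $D$.

The probability of any pair $(S,g)$ under this construction exceeds its probability as a random $k$-junta by a factor of at most
$$2^{2^d}\cdot\frac{\binom nk}{\binom{n'}d\binom{n'}{k-d}}\le n'\Bigl(\frac{n}{n'-k}\Bigr)^k\le n'3^k\le n^3 .$$
Run the learner with accuracy $\epsilon/2$, confidence parameter $\delta/4$, and $\eta=\delta/(4n^3)$. It fails with probability at most $\delta/4+n^3\eta=\delta/2$. Undoing the padding and the permutation gives a hypothesis for $f_0$.

Now let $\rho=n^{-\omega(1)}$, and use the same simulation. For inverse-polynomial $\epsilon$ and $\delta$, the learner reads $\mathsf{poly}(n)$ examples. Their joint distribution differs from the intended one by $n^{-\omega(1)}\le\delta/2$ in total variation. The error of any hypothesis changes by at most $n\rho\le\epsilon/2$. The same conclusion follows. ■
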